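\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,fullpage,algorithm,algorithmic,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{fact}[theorem]{Fact}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sh}{sh}
\DeclareMathOperator{\Bin}{Bin}
\DeclareMathOperator{\polylog}{polylog}
\allowdisplaybreaks

\begin{document}
\title{Sharp Bounds for the Distributed Experts Problem:\\ From $\ell_p$ Norms to Monotone Symmetric Losses}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study online learning with $n$ experts whose losses are spread over $s$ servers. For normalized $\ell_p$ losses, Woodruff and Zhou obtain regret $O(R\sqrt{\log n})$ over $T$ steps with $\frac{n+s}{R^2}\max(s^{1-2/p},1)\polylog(nsT)$ bits. We obtain regret $O(R+\sqrt{\log n/T})$ with
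\[O\Big(\frac{n}{R^2}\sum_{k\le m}k^{-2/p}\Big)\ \text{ bits},\qquad m=\min(s,\lceil R^{-p}\rceil),\]
with no hidden logarithms. For $1<p<2$ this is optimal up to a constant factor. For $2<p\le\infty$ it is optimal up to a constant factor among protocols with public contact times, and up to one logarithm among all protocols. We then go beyond norms. For every monotone, symmetric, Lipschitz way of combining the servers' losses that is bounded away from the plain average, one explicit parameter determines the communication-regret trade-off up to logarithmic factors. Our lower bounds place no limit on the memory of the servers.
\end{abstract}

\section{Introduction}
A learner that repeatedly chooses among candidate models often has to evaluate them on data held at many sites. Each site sees a local loss for each model, and the learner cares about some combination of these numbers. This may be a norm, the average over the worst few sites, or a robust statistic such as the median. With all data in one place, multiplicative weights achieves average regret $O(\sqrt{\log n/T})$ against the best of $n$ experts, which is optimal~\cite{CL06}. With distributed data, the question is how many bits must be exchanged to reach a given regret.

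Jia et al.~\cite{JPT} studied this question for sums in the coordinator model, and Woodruff and Zhou~\cite{WZ26} gave the first protocol in that model for general $\ell_p$ norms. We improve the main theorem of~\cite{WZ26}, prove matching lower bounds, and identify the property of a loss function that governs its cost.

\subsection{Distributed Experts in the Coordinator Model}
\paragraph{Losses and regret.}
There are $n\ge2$ experts and $s\ge2$ servers. Local losses $\ell_i(j,t)\in[0,1]$ are fixed in advance. At time $t\in[T]$ the coordinator picks an expert $i_t$. Then each server $j$ receives $(\ell_i(j,t))_{i\in[n]}$, and the parties may communicate. The loss of expert $i$ is $L_i(t)=f(\ell_i(1,t),\dots,\ell_i(s,t))$.

Here $f:[0,1]^s\to[0,1]$ is a known \emph{aggregator}. This means that $f$ is symmetric and nondecreasing, that $f(\mathbf 0)=0$ and $f(\mathbf 1)=1$, and that $|f(x)-f(y)|\le\|x-y\|_\infty$. A protocol has \emph{regret $R$} if on every input
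\[\frac1T\Big(\E\sum_tL_{i_t}(t)-\min_i\sum_tL_i(t)\Big)\le R.\]
The $\ell_p$ loss is $f_p(x)=s^{-1/p}\|x\|_p$. Regret $R$ for $f_p$ is regret $Rs^{1/p}$ in the units of~\cite{WZ26}.

\paragraph{Communication.}
In each step the coordinator writes one bit to, or reads one bit from, a server of its choice. A server sees its own losses, the public coins and its private coins, the current time $t$, and its own channel. Memory is unlimited. A protocol has \emph{cost $C$} if on every input it uses at most $C$ bits with probability at least $0.9$.

The choice of when and whom to contact can itself carry information. Call a protocol \emph{scheduled} if the public coins determine the pairs $(j,t)$ for which channel $j$ is used at time $t$. The interaction at these times is unrestricted. The protocols of~\cite{JPT,WZ26} and all of ours are scheduled. We write
\[\widehat C=C\ \text{ for scheduled protocols},\qquad \widehat C=C\log(2+sT/C)\ \text{ otherwise}.\]
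A bound $\widehat C=\Omega(C^*)$ gives $C=\Omega(C^*/\log(sT))$ for every protocol, and $C=\Omega(C^*)$ if $sT=O(C^*)$.

\subsection{Our Contributions}
For $R\ge1/\sqrt T$, the main theorem of~\cite{WZ26} gives regret $O(R\sqrt{\log n})$ for $f_p$, using $\frac{n+s}{R^2}\max(s^{1-2/p},1)\polylog(nsT)$ bits with high probability. Let $m=\min(s,\lceil R^{-p}\rceil)$, with $m=s$ for $p=\infty$, and let
\[\kappa=\sum_{k=1}^mk^{-2/p}=\begin{cases}\Theta_p(1)&p<2,\\ \Theta(\log 2m)&p=2,\\ \Theta_p(m^{1-2/p})&p>2.\end{cases}\]

\begin{theorem}\label{thm:up}
Let $p\in[1,\infty]$ and $R\in(0,1]$. There is a scheduled protocol for $f_p$ with regret $12R+3\sqrt{\log n/T}$ that, for every $\delta\in(0,1)$, uses $O\big((n+\log\frac1\delta)\kappa/R^2\big)$ bits with probability at least $1-\delta$. The implied constant is absolute.
\end{theorem}

This removes the additive term $s/R^2$, the polylogarithmic overhead, and the factor $\sqrt{\log n}$ multiplying $R$. It also replaces $s$ by $m$, so the cost stops growing once there are $R^{-p}$ servers. The next theorem shows that the bound is tight.

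\begin{theorem}\label{thm:low}
For each $p\in(1,\infty]$ there is $R_p>0$ such that every protocol for $f_p$ with regret $R\le R_p$ has cost $C=\Omega_p(n/R^2)$. If $p>2$, then also $\widehat C=\Omega_p(nm^{1-2/p}/R^2)$.
\end{theorem}

Hence for $p>1$, $p\ne2$ and $6\sqrt{\log n/T}\le R\le R_p$, the optimal cost of a scheduled protocol is $\Theta_p(n\kappa/R^2)$. At $p=2$ our bounds differ by a factor $O(\log 2m)$, which we have not closed.

Our most general result covers every aggregator. For a distribution $\alpha$ on $[0,1]$, let $S_\alpha(z)=\Pr_{X\sim\alpha}[X>z]$ for $z\in[0,1)$. We identify a vector with the empirical distribution of its entries. Put
\[g(u)=\sqrt u-\sqrt{1-u},\qquad \dist(\alpha,\beta)=\sup_z|g(S_\alpha(z))-g(S_\beta(z))|.\]
This is the Kolmogorov distance, rescaled so that sampling noise is comparable at all quantiles. Define
\[K=K_f(R)=\sup\left\{\frac{(f(x)-f(y))^2}{\dist(x,y)^2+1/s}\ :\ x,y\in[0,1]^s,\ |f(x)-f(y)|\ge R\right\}.\]
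Note that $1/5\le K\le s$. We also need to measure how far $f$ is from being additive. Let
\[d=\max_{x,y,\,J\subseteq[s]}\big|f(x)+f(y)-f(x_J,y_{J^c})-f(y_J,x_{J^c})\big|.\]
The only aggregator with $d=0$ is the average $f_1$.

\begin{theorem}\label{thm:full}
Let $f$ be any aggregator, $R\in(0,1]$, and $\Lambda=\log(2s/R)$. All constants below are absolute.
\begin{enumerate}
\item[(a)] There is a scheduled protocol with regret $12R+3\sqrt{\log n/T}$ that, with probability at least $1-\delta$, uses $O\big((n+\log\frac1\delta)\frac{K}{R^2}\log s\,\log^3\frac2R\big)$ bits.
\item[(b)] There are $c_0,C_0>0$ such that, if $R\le d$, every protocol with regret $c_0R/\Lambda$ has $\widehat C=\Omega\big(d^2\frac{nK}{\Lambda R^2}\big)$. If $K\ge C_0\Lambda^3$, this holds without the factor $d^2$ and without the condition $R\le d$.
\end{enumerate}
\end{theorem}

So whenever $d=\Omega(1)$, the trade-off is $nK/R^2$, up to logarithmic factors in the cost and the regret. We compute $K$ for several families in Section~\ref{sec:examples}. Figure~\ref{fig:comp} lists the results.

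\begin{figure}[!htb]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|c|c|c|}\hline
Reference & Loss function & Communication (bits)\\\hline\hline
\cite{WZ26} & $\ell_p$ & $\tilde O\big(\frac{n+s}{R^2}\max(s^{1-2/p},1)\big)$\\\hline
Theorems~\ref{thm:up}, \ref{thm:low} & $\ell_p$, $1<p<2$ & $\Theta(n/R^2)$\\
 & $\ell_2$ & $\Omega(n/R^2)$, $O(n\log(2m)/R^2)$\\
 & $\ell_p$, $2<p\le\infty$ & $\Theta\big(n\min(R^{-p},s^{1-2/p}R^{-2})\big)$\\\hline
Theorem~\ref{thm:full} & any aggregator with $d=\Omega(1)$ & $\tilde\Theta(nK/R^2)$\\
 & mean of the top $r\le s/2$ entries & $\tilde\Theta\big(\frac n{R^2}\cdot\frac sr\big)$\\
 & mean of the middle $r\le s/2$ entries & $\tilde\Theta\big(\frac n{R^2}\min(s,s^2/r^2)\big)$\\\hline
\end{tabular}
\caption{Bounds for scheduled protocols. Tildes hide logarithmic factors in cost and regret.}
\label{fig:comp}
\end{figure}

\paragraph{Algorithmic and technical ideas.}
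Our protocols are built from \emph{probes}, which estimate one loss by consulting a random set of servers. For $\ell_p$, a probe reads $O(\kappa)$ bits on average. To get by with $O(n/R^2)$ probes, we aim them at experts in proportion to roughly the square root of their weight. This distribution is close enough to uniform that an expert can be named with $O(1)$ bits instead of $\log n$.

For the lower bounds we hide the best expert in the correlations between servers, leaving each server's own input distribution unchanged. The main tool is a data processing inequality (Lemma~\ref{lem:sum}). It says that detecting a change of $\omega$ in a joint event of probability $\lambda$ takes $\Omega(\lambda/\omega^2)$ bits, and this cost adds up over experts. For general $f$, monotonicity lets us break any change in the distribution of local losses into logarithmically many changes in the bias of a single coin.

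\subsection{Preliminaries}
Logarithms and entropies are natural unless a base is shown. We use the following standard facts.

\begin{fact}\label{fact:info}
(a) $I(A;B)-I(A;B\mid C)=I(A;C)-I(A;C\mid B)$.

(b) If $A$ and $C$ are independent given $D$, then $I(A;B\mid D)\le I(A;B\mid C,D)$.

(c) $\KL(P\|Q)$ is at most $\chi^2(P\|Q)$. It is at least $2\,\mathrm{TV}(P,Q)^2$ (Pinsker's inequality) and at least $\sum_x(\sqrt{P(x)}-\sqrt{Q(x)})^2$.

(d) For $a\ge u$, $\Pr[\Bin(k,u)\ge ak]\le\exp(-k\KL(\mathrm{Ber}(a)\|\mathrm{Ber}(u)))$. The same bound holds for the lower tail when $a\le u$.
\end{fact}

Our learner is follow-the-regularized-leader with the Shannon--Tsallis regularizer of Zimmert and Seldin~\cite{ZS20}. For $\eta,\gamma>0$ let
\[\varphi(x)=\frac{x\log x}\eta-\frac{2\sqrt x}\gamma,\qquad\Phi(q)=\sum_i\varphi(q_i),\qquad\tau(x)=x\varphi''(x)=\frac1\eta+\frac1{2\gamma\sqrt x}.\]
We include the usual local-norm analysis in the form we need.

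\begin{lemma}\label{lem:ftrl}
Let $q(t)$ minimize $\Phi_t(q)=\Phi(q)+\sum_{t'<t}\langle y(t'),q\rangle$ over probability vectors. Suppose $y_i(t)\ge-\tau(q_i(t))/4$ for all $i,t$. Then for every $i^*$,
\[\sum_t\big(\langle y(t),q(t)\rangle-y_{i^*}(t)\big)\le\frac{\log n}\eta+\frac{2\sqrt n}\gamma+\sum_{t,i}\frac{q_i(t)y_i(t)^2}{\tau(q_i(t))}.\]
\end{lemma}
\begin{proof}
Let $\mathcal B(q',q)=\int_q^{q'}(q'-x)\varphi''(x)\,dx$. The minimizers have positive entries, since $\varphi'(0^+)=-\infty$. First-order optimality therefore gives
\[\Phi_{t+1}(q(t+1))-\Phi_t(q(t))=\langle y(t),q(t+1)\rangle+\sum_i\mathcal B(q_i(t+1),q_i(t)).\]
Sum over $t$, and use $\min\Phi_{T+1}\le\sum_ty_{i^*}(t)$ and $\min\Phi\ge-\log n/\eta-2\sqrt n/\gamma$. It remains to show the scalar inequality $y(q-q')-\mathcal B(q',q)\le qy^2/\tau$, where $\tau=\tau(q)$ and $y\ge-\tau/4$.

Write $q'=q(1+z)$. For $z\le0$ we have $\mathcal B\ge q\tau z^2/2$, because $\varphi''$ is decreasing. For $z>0$ we have $\mathcal B\ge q\tau(z-\log(1+z))\ge q\tau\min(z,z^2)/4$, because $x^2\varphi''(x)$ is increasing. So for $z\le1$ the left side is at most $-qyz-q\tau z^2/4\le qy^2/\tau$. For $z>1$ it is at most $-qz(y+\tau/4)\le0$.
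\end{proof}

\section{Related Works}
We first discuss the experts problem and then the sources of our tools.

\subsection{Learning with Experts under Resource Limits}
\paragraph{Distributed experts.}
Kanade, Liu and Radunovi\'c~\cite{KLR12} considered losses that arrive at one site per step. Jia et al.~\cite{JPT} gave protocols with $\tilde O(n/R^2+sT)$ bits for sums in the coordinator model and for $\ell_p$ norms in the broadcast model. They assume that the unscaled norm is at most $1$, which differs from the normalization used in~\cite{WZ26} and here. Their $\Omega(n/R^2)$ lower bound requires server memory $O(n/(sTR^2)+1)$. They also show an $\Omega(ns)$ bound for the maximum. Woodruff and Zhou~\cite{WZ26} combine exponential scaling with a geometric mean estimator, and they ask about $\ell_\infty$ and other structured losses.

\paragraph{Limited information and memory.}
Seldin et al.~\cite{SBCA14} study learners that see only some of the losses. The use of the Tsallis entropy to remove a $\log n$ factor goes back to Audibert and Bubeck~\cite{AB09}. Our hard instances plant one slightly better expert, as in Shamir~\cite{Sha14} and in the memory lower bound of~\cite{SWXZ22}.

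\subsection{Estimation and Communication}
\paragraph{Estimators.}
The power series in Section~\ref{sec:warm} is known from inverse binomial sampling~\cite{DeG59} and Bernoulli factories~\cite{Men19}. Random truncation and telescoping come from multilevel Monte Carlo~\cite{Gil08,RG15}. Woodruff, Xie and Zhou~\cite{WXZ26} recently used telescoping to estimate the norm of a sum of distributed vectors. The parameter $K$ is in the spirit of the Hellinger modulus of Donoho and Liu~\cite{DL91}, and Lemma~\ref{lem:band} is a confidence band of Berk--Jones type~\cite{BJ79}. Naming a sample by its index in a public sequence is an idea we take from Harsha et al.~\cite{HJMR10}.

\paragraph{Lower bounds.}
Hadar, Liu, Polyanskiy and Shayevitz~\cite{HLPS19}, building on~\cite{LCV17}, showed that $C$ bits yield divergence $O(\rho^2C)$ between $\rho$-correlated and independent uniform bits. Lemma~\ref{lem:sum} follows their approach. It adds a cut-and-paste step, as in the analysis of set disjointness~\cite{BJKS04}, to gain a factor for rare events. Making the servers independent given a hidden mode is a device from~\cite{BEOPV13}. Woodruff and Zhang~\cite{WZ14} proved a related $\Omega(s/\eps^2)$ bound for counting distinct elements.

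\section{Warm-Up: Estimating One $\ell_p$ Loss}\label{sec:warm}
We begin with one expert at one time, so server $j$ holds a single number $x_j$.

\begin{definition}
An \emph{$(R,V,\bar b,b_{\max})$-probe} for $f$ is a procedure of the following form. Public coins select a set of servers and a positive message length for each. The total length $b$ satisfies $b\le b_{\max}$ and $\E b\le\bar b$. Each selected server sends one message, and the coordinator computes a number $Z$. For every $x\in[0,1]^s$,
\[\E Z\in[0,1],\qquad|\E Z-f(x)|\le3R,\qquad\E Z^2\le V.\]
\end{definition}

A random server can flip a coin of bias $\mu=f_p(x)^p$ and report it with one bit. If the first success comes after $k$ failures, then $\mu^{1/p}$ is about $(k+1)^{-1/p}$. Late successes contribute little, so we rarely need to look for them. Put
\[c_k=\prod_{l=1}^k\Big(1-\frac1{pl}\Big),\qquad c_\infty=0,\qquad w_k=(k+1)^{-2/p}.\]
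The sequence $c_k$ is nonincreasing, and $c_k^2\le\exp(-\frac2p\sum_{l\le k}\frac1l)\le w_k$.

\begin{algorithm}[!htb]
\caption{Probe for $f_p$, $p<\infty$}\label{alg:lp}
\begin{algorithmic}[1]
\STATE Publicly draw independent uniform $J_0,J_1,\ldots\in[s]$ and $U,U_0,U_1,\ldots\in[0,1]$
\STATE Trial $k$ belongs to server $J_k$ and succeeds if $U_k<x_{J_k}^p$. Let $G_j$ be the index of the first success of server $j$, and let $G=\min_jG_j$
\STATE Publicly draw $D\in[m]$ with $\Pr[D>k]=w_k$ for $0\le k<m$
\STATE Read the outcomes of trials $0,\dots,D-1$
\STATE If $D=s$, also read the bit $\mathbf 1[c_{G_j}>Uc_s]$ from every server $j$
\STATE If $G<D$, output $Z=c_G/w_G$
\STATE Otherwise output $Z=c_s/w_{s-1}$ if $D=s$ and some bit in line 5 is one, and $Z=0$ if not
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:lp}
For every $p\in[1,\infty]$, $f_p$ has an $(R,1,2\kappa,8\kappa/R^2)$-probe.
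\end{lemma}
\begin{proof}
For $p=\infty$, each server sends $\mathbf 1[x_j>U]$ and $Z$ is the OR of these $s=\kappa$ bits.

Let $p<\infty$. Algorithm~\ref{alg:lp} reads at most $2D\le2m$ bits, and $\E D=\kappa$. Also $m\le m^{2/p}\kappa\le4\kappa/R^2$.

The binomial series gives $\sum_kc_kz^k=(1-z)^{1/p-1}$ for $0\le z<1$. So for $\mu>0$,
\[\E c_G=\sum_k\mu(1-\mu)^kc_k=\mu^{1/p}=f_p(x).\]
For $\mu=0$ both sides vanish.

Now condition on the trials. If $G<m$, then $Z$ has mean $c_G$ and second moment $c_G^2/w_G\le1$. If $G\ge m$ and $m=s$, the OR of the bits in line 5 is $\mathbf 1[c_G>Uc_s]$, and $\Pr[D=s]=w_{s-1}$. So $Z$ again has mean $c_G$, and its second moment is at most $c_s^2/w_{s-1}\le1$. If $G\ge m$ and $m<s$, then $Z=0$, while $c_G\le(m+1)^{-1/p}\le R$. Hence $f_p(x)-R\le\E Z\le f_p(x)$ and $\E Z^2\le1$. Finally, $Z\ge0$.
\end{proof}

\section{Communication-Regret Trade-Off}
In this section we turn any probe into a protocol, losing only a constant factor. The coordinator must tell the selected servers which expert to report on. We first show how to do this cheaply.

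\begin{lemma}\label{lem:name}
Let $q$ be a probability vector known to the coordinator, let $\sigma=\sum_i\sqrt{q_i/n}\le1$, and let $\nu_i=\sqrt{q_i/n}+(1-\sigma)/n$. Given public independent uniform $I_1,I_2,\ldots\in[n]$, the coordinator can choose an index $N$ such that $I_N\sim\nu$ and $\E N^{1/4}\le4$.
\end{lemma}
\begin{proof}
Let $\beta(u)$ be the fraction of experts with $\sqrt{nq_i}>u$. Then $\int_0^\infty\beta=\sigma$, and $\beta(u)\le\min(1,u^{-2})$ by Markov's inequality. With probability $1-\sigma$, take $N=1$. Otherwise draw $u$ with density $\beta/\sigma$, and take the first $N$ with $\sqrt{nq_{I_N}}>u$.

The second branch contributes $\int_0^{\sqrt{nq_i}}du/n=\sqrt{q_i/n}$ to the probability of $i$, so $I_N\sim\nu$. Given $u$, the index $N$ has mean $1/\beta(u)$. By Jensen's inequality, $\E N^{1/4}\le1+\int_0^\infty\beta^{3/4}\le4$.
\end{proof}

\begin{algorithm}[!htb]
\caption{Distributed protocol from an $(R,V,\bar b,b_{\max})$-probe}\label{alg:main}
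\begin{algorithmic}[1]
\STATE $B\gets nV/(R^2T)$, \ $\eta\gets\sqrt{\log n/T}$, \ $\gamma\gets\sqrt n/(RT)$
\FOR{each time $t\in[T]$}
\STATE Compute $q(t)$ as in Lemma~\ref{lem:ftrl} and $\nu(t)$ as in Lemma~\ref{lem:name}, and play $i_t\sim q(t)$
\FOR{a public $\mathrm{Poisson}(B)$ number of independent repetitions}
\STATE Draw the coins of a probe, and independently choose $N$ by Lemma~\ref{lem:name}
\STATE Send $N$ to the selected servers, and run the probe on the losses of expert $I_N$ at time $t$
\ENDFOR
\STATE $\widehat L_i(t)\gets$ (sum of the outputs of the probes run on $i$)$/(B\nu_i(t))$ for each $i$
\STATE $y_i(t)\gets\max\big(\widehat L_i(t),-\tau(q_i(t))/4\big)$ for each $i$
\ENDFOR
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg:main} is scheduled, and its servers store nothing from one time to the next. We bound its regret and then its communication.

\begin{lemma}\label{lem:regret}
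Algorithm~\ref{alg:main} has regret $12R+3\sqrt{\log n/T}$.
\end{lemma}
\begin{proof}
Condition on the coins used before time $t$, drop $t$ from the notation, and put $\tau_i=\tau(q_i)$. The number of probes run on $i$ is Poisson with mean $B\nu_i$. Hence $|\E\widehat L_i-L_i|\le3R$ and $\E\widehat L_i^2\le1+V/(B\nu_i)$. Since $1/\tau_i\le\min(\eta,2\gamma\sqrt{q_i})$ and $\nu_i\ge\sqrt{q_i/n}$,
\[\E\widehat L_i^2/\tau_i\le\eta+2\gamma\sqrt n\,V/B=\eta+2R=:\xi.\]
We have $y_i^2\le\widehat L_i^2$. We also have $0\le y_i-\widehat L_i\le\widehat L_i^2/\tau_i$, because $-x-\tau/4\le x^2/\tau$ for all $x$. Therefore
\[L_i-3R\le\E y_i\le L_i+3R+\xi,\qquad\E\sum_iq_iy_i^2/\tau_i\le\xi.\]
Take expectations in Lemma~\ref{lem:ftrl}, with $i^*$ the best expert. The regret is at most
\[\frac{\log n}{\eta T}+\frac{2\sqrt n}{\gamma T}+2\xi+6R=3\eta+12R.\qedhere\]
\end{proof}

\begin{lemma}\label{lem:comm}
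With probability at least $1-\delta$, Algorithm~\ref{alg:main} uses at most $48nV\bar b/R^2+12b_{\max}\log\frac1\delta$ bits.
\end{lemma}
\begin{proof}
The Elias gamma code writes $N$ with at most $1+3\log N$ bits. A probe selects at most $b$ servers, so one repetition costs $Y\le b(2+3\log N)$ bits. Given the past, $b$ and $N$ are independent. Using $e^{\theta z}-1\le\theta(e^z-1)$ with $\theta=b/b_{\max}\in[0,1]$,
\[\E e^{Y/(12b_{\max})}-1\le\frac{\bar b}{b_{\max}}\big(e^{1/6}\,\E N^{1/4}-1\big)\le\frac{4\bar b}{b_{\max}}.\]
The number of repetitions at each time is $\mathrm{Poisson}(B)$. So the total cost $Y_{\rm tot}$ satisfies $\E e^{Y_{\rm tot}/(12b_{\max})}\le\exp(4BT\bar b/b_{\max})$. Markov's inequality finishes the proof.
\end{proof}

Lemmas~\ref{lem:lp}, \ref{lem:regret} and~\ref{lem:comm} together prove Theorem~\ref{thm:up}.

\section{Full Algorithm: Every Aggregator}
We now build a probe for an arbitrary aggregator. The coordinator samples servers, fits a vector to the sample, and evaluates $f$ on that vector. The first step is to show that a sample is close to its source.

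\begin{lemma}\label{lem:band}
Let $\widehat\alpha$ be the empirical distribution of $k$ independent samples from $\alpha$. Then
\[\Pr[\dist(\widehat\alpha,\alpha)>\eps]\le2ke^{-k\eps^2/2}\qquad\text{and}\qquad\E\dist(\widehat\alpha,\alpha)^2\le\frac{2+2\log2k}k.\]
\end{lemma}
\begin{proof}
By the quantile transform, $S_{\widehat\alpha}=G\circ S_\alpha$, where $G(u)$ is the fraction of $k$ independent uniform variables that lie below $u$. Suppose $g(G(u))>g(u)+\eps$ for some $u$, and write $G(u)=r/k$. Then $r\ge1$, and the point $u_r=g^{-1}(g(r/k)-\eps)$ exceeds $u$. So $G(u_r)\ge r/k$.

By Fact~\ref{fact:info}(c), $\KL(\mathrm{Ber}(a)\|\mathrm{Ber}(u))\ge(g(a)-g(u))^2/2$. So by Fact~\ref{fact:info}(d), the event $G(u_r)\ge r/k$ has probability at most $e^{-k\eps^2/2}$. Take a union bound over $r$, and treat downward deviations in the same way. Integrating the tail gives the second claim.
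\end{proof}

\begin{algorithm}[!htb]
\caption{Probe for an aggregator $f$}\label{alg:gen}
\begin{algorithmic}[1]
\STATE $k_0\gets\lceil K(9+8\log2s)\rceil$, \ $A\gets\lceil\log_2R^{-2}\rceil$
\STATE Each server rounds $x_j$ down to a multiple $x'_j$ of $R$
\STATE Publicly pick $a\in\{0,\dots,A\}$ with probability $2^{-a-1}$. With the remaining probability output $0$
\FOR{$l\in\{a-1,a\}$ with $l\ge0$}
\STATE If $k_02^l\ge s$, read all of $x'$ and set $E_l=f(x')$
\STATE Otherwise read $x'_j$ from $k_02^l$ public independent uniform servers. Let $\widehat x\in[0,1]^s$ be a vector of multiples of $R$ that is closest to this sample in $\dist$, and set $E_l=f(\widehat x)$
\ENDFOR
\STATE Output $Z=2^{a+1}(E_a-E_{a-1})$, where $E_{-1}=0$
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:gen}
Algorithm~\ref{alg:gen} is an $(R,V,\bar b,b_{\max})$-probe with $V=O(\log\frac2R)$, $\bar b=O(K\log s\log^2\frac2R)$ and $b_{\max}=O(KR^{-2}\log s\log\frac2R)$.
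\end{lemma}
\begin{proof}
In line 6, $x'$ is a candidate for $\widehat x$. So $\dist(\widehat x,x')$ is at most twice the distance from the sample to $x'$. By the definition of $K$,
\[(f(\widehat x)-f(x'))^2\le R^2+K\big(\dist(\widehat x,x')^2+1/s\big).\]
Lemma~\ref{lem:band} and the choice of $k_0$ now give
\[\E(E_l-f(x'))^2\le R^2+2^{-l}\le3\cdot2^{-l}\qquad(0\le l\le A).\]
This holds trivially in line 5 as well.

The expectations telescope, so $\E Z=\E E_A\in[0,1]$. This is within $\sqrt2R$ of $f(x')$, and hence within $3R$ of $f(x)$. Next, $\E(E_a-E_{a-1})^2\le18\cdot2^{-a}$, so $\E Z^2\le36(A+1)$. Finally, level $a$ reads $O(k_02^a\log\frac2R)$ bits and has probability $2^{-a-1}$.
\end{proof}

Lemmas~\ref{lem:gen}, \ref{lem:regret} and~\ref{lem:comm} together prove Theorem~\ref{thm:full}(a).

\subsection{Computing the Parameter}\label{sec:examples}
For a symmetric norm, $K$ can be read off from the norms of $0/1$ vectors.

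\begin{lemma}
Let $f$ be a norm that is invariant under permutations and sign changes, with $f(\mathbf 1)=1$. Let $\phi(r)$ be the norm of a $0/1$ vector with $r$ ones, and let $K'=\max\{\frac sr\phi(r)^2:\phi(r)\ge R\}$. Then $K'/5\le K\le4K'$.
\end{lemma}
\begin{proof}
A $0/1$ vector with $r$ ones is at distance at most $2\sqrt{r/s}$ from $\mathbf 0$. This gives the lower bound.

For the upper bound, let $\Gamma=f(y)-f(x)\ge R$, with $x$ and $y$ sorted in decreasing order. By duality and rearrangement, there is $a_1\ge\dots\ge a_s\ge0$ of dual norm one with $\langle a,y\rangle=f(y)$. Its partial sums $A(r)$ are concave in $r$ and at most $\phi(r)$. Then
\[\Gamma\le\langle a,y-x\rangle=\int_0^1\big(A(sS_y(z))-A(sS_x(z))\big)\,dz.\]
So for some $z$, the counts $r=sS_y(z)$ and $r'=sS_x(z)<r$ satisfy $\Gamma\le A(r)-A(r')\le\phi(r)(r-r')/r$. In particular $\phi(r)\ge R$. Since $(r-r')/r\le2(\sqrt r-\sqrt{r'})/\sqrt r\le2\sqrt{s/r}\,\dist(x,y)$, we get $\Gamma^2\le4K'\dist(x,y)^2$.
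\end{proof}

For the mean of the top $r\le s/2$ entries, this gives $K=\Theta(s/r)$. Two disjoint sets of $r$ ones show that $d\ge1$.

The mean of the middle $r\le s/2$ entries, with $s-r$ even, is not a norm; the median is the case $r\in\{1,2\}$. This mean is the integral over $z$ of an $(s/r)$-Lipschitz function of $S_x(z)$. Since $g'\ge1$, we get $K\le s^2/r^2$. The $0/1$ vectors with $(s\pm r)/2$ ones have values $1$ and $0$ and are at distance at most $2r/s$. Hence $K=\Theta(\min(s,s^2/r^2))$. Two disjoint sets of $(s-r)/2$ ones show that $d\ge1/2$.

\section{Lower Bounds}
Let $\Pi_j$ be the history of channel $j$, including the time and direction of each bit, and let $\Pi=(\Pi_1,\dots,\Pi_s)$. We write $P_Z$ for the law of a variable $Z$ under $P$.

\subsection{From Regret to Testing}
\begin{lemma}\label{lem:test}
Let the losses be a function of finitely many hidden bits and of independent auxiliary coins. Let $P,Q^1,\dots,Q^n$ be distributions of the hidden bits. Suppose that under $Q^i$ the losses at different times are independent, and $\E L_{i'}(t)\ge\E L_i(t)+10R$ for all $t$ and $i'\ne i$. Then any protocol with regret $R$ and cost $C$ can be truncated, and all coins fixed, so that
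\[\sum_i\KL(P_\Pi\|Q^i_\Pi)\ge n/6,\qquad H_P(\Pi)\le C,\qquad\sum_jH_P(\Pi_j)=O(\widehat C).\]
\end{lemma}
\begin{proof}
Let $I=i_t$ for a uniformly random $t$. The choice $i_t$ is independent of the losses at time $t$, so $R\ge10R\cdot Q^i[I\ne i]$. Stop the protocol before it exceeds $C$ bits. If it is scheduled and has more than $C$ scheduled pairs $(j,t)$, stop it at the start. Output $I=1$ if it is stopped. Then $Q^i[I=i]\ge0.8$ for each $i$.

Fix all coins, including the random time, so that the average of $Q^i[I=i]$ over $i$ is at least $0.8$. Now $I$ is a function of $\Pi$, and the average of $P[I=i]$ is $1/n\le1/2$. By Pinsker's inequality and convexity, the average divergence is at least $2(0.3)^2>1/6$.

The coordinator is now deterministic and branches only on the bits it reads. So $\Pi$ takes at most $2^C$ values, which gives the second claim.

For the third claim, write the traffic on channel $j$ at time $t$ as a string $\sigma_{j,t}$ over four letters, recording value and direction. At most $N$ of these strings can ever be nonempty, where $N=C$ for scheduled protocols and $N=sT$ otherwise. For $z\in(0,1)$, comparing with the distribution $(1-z)(z/4)^{|\sigma|}$ gives $H(\sigma)\le\E|\sigma|\log\frac4z+\log\frac1{1-z}$. Summing with $z=C/(C+N)$ yields $\sum_jH(\Pi_j)\le C(3+\log(1+N/C))$.
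\end{proof}

\subsection{A Data Processing Inequality for Rare Events}
A channel from $(X,Y)$ to a finite-valued output $\Pi$ is \emph{rectangular} if $\Pr[\Pi=\pi\mid x,y]=a_\pi(x)b_\pi(y)$ for nonnegative functions $a_\pi,b_\pi$. Independent inputs to such a channel remain independent given $\Pi$. We start with one pair of bits. The point of the next lemma is that its right side does not involve the input $(1,1)$.

\begin{lemma}\label{lem:one}
Let $Q$ be uniform on $\{0,1\}^2$, and let $P(x,y)=(1+\rho(-1)^{x+y})/4$ with $|\rho|\le1$. For every rectangular channel,
\[I_P(X;Y)-I_P(X;Y\mid\Pi)\le8\rho^2\big(I_Q(X;\Pi\mid Y=0)+I_Q(Y;\Pi\mid X=0)\big).\]
\end{lemma}
\begin{proof}
Put $\tilde X=2X-1$, $\tilde Y=2Y-1$, $a=\E_Q[\tilde X\mid\Pi]$ and $b=\E_Q[\tilde Y\mid\Pi]$. Write $D_Z=\KL(P_Z\|Q_Z)$. Under $Q$ the inputs are independent given $\Pi$, so
\[I_P(X;Y\mid\Pi)=D_{XY\Pi}+D_\Pi-D_{X\Pi}-D_{Y\Pi}.\]
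Also $D_{XY\Pi}=I_P(X;Y)$. The densities of $P_{X\Pi}$ and $P_{Y\Pi}$ with respect to $Q$ are $1+\rho\tilde Xb$ and $1+\rho a\tilde Y$. Bounding $\KL$ by $\chi^2$,
\[I_P(X;Y)-I_P(X;Y\mid\Pi)\le D_{X\Pi}+D_{Y\Pi}\le\rho^2\E_Q[a^2+b^2]=\rho^2\E_Q(a-b)^2.\]
The last step uses $\E_Q[ab]=\E_Q[\tilde X\tilde Y]=0$.

Since $a-b=a(1-b)-b(1-a)$ and $a,b\in[-1,1]$, we have $(a-b)^2\le4a^2(1-b)+4b^2(1-a)$. Under $Q$, the mean of $\tilde X$ given $\Pi$ and $Y=0$ is still $a$. So by Pinsker's inequality,
\[\E_Q[a^2(1-b)]=\E_Q[a^2\mid Y=0]\le2I_Q(X;\Pi\mid Y=0).\]
The other term is symmetric.
\end{proof}

Now let $X,Y\in\{0,1\}^{n\times T}$ have independent cells $(X_e,Y_e)$. Under $P$, every cell has law $\mu$. Under $Q^i$, the cells of row $i$ have law $\mu'$ and the others have law $\mu$.

\begin{lemma}\label{lem:sum}
Suppose $\mu(x,y)=\mu'(x,y)+\omega(-1)^{x+y}$ with $|\omega|\le\lambda$ and $0<\lambda\le1/16$. Suppose $\mu'$ gives mass at least $\lambda$ to all four points, and at least $1/8$ to three of them. Then for every rectangular channel,
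\[\sum_{i=1}^n\KL(P_{Y\Pi}\|Q^i_{Y\Pi})\le512\,\frac{\omega^2}\lambda\,H_P(\Pi).\]
\end{lemma}
\begin{proof}
Relabel the bits so that $(0,0)$, $(0,1)$ and $(1,0)$ have $\mu'$-mass at least $1/8$. We generate each cell by first drawing a type $W_e$.
\begin{itemize}
\item With probability $1/16$, $W_e=\mathsf A$. Then $Y_e=0$ and $X_e$ is uniform.
\item With probability $1/16$, $W_e=\mathsf B$. Then $X_e=0$ and $Y_e$ is uniform.
\item With probability $4\lambda$, $W_e=*$. For $\mu'$ the two bits are then uniform and independent. For $\mu$ they have the correlated law of Lemma~\ref{lem:one}, with $|\rho|=|\omega|/\lambda$.
\item Otherwise $W_e$ specifies both bits, according to the remaining mass. This mass is nonnegative, and it is the same for $\mu$ and $\mu'$.
\end{itemize}
All information quantities below are taken under $P$.

\emph{Step 1: from divergence to information.}
Fix $i$. Let $\mathcal F$ consist of all types and the values of the starred cells outside row $i$. It has the same law under $P$ and $Q^i$. Given $\mathcal F$, the law of $(X,Y)$ under $Q^i$ is the product of its marginals under $P$. So the divergence between the two laws of $(X,Y,\Pi,\mathcal F)$ is $I(X;Y\mid\mathcal F)$. Under $Q^i$, the matrices $X$ and $Y$ are independent given $(\Pi,\mathcal F)$. The chain rule therefore gives
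\begin{align*}
I(X;Y\mid\mathcal F)&=\KL(P_{Y\Pi\mathcal F}\|Q^i_{Y\Pi\mathcal F})+\E_P\KL(P_{X\mid Y\Pi\mathcal F}\|Q^i_{X\mid\Pi\mathcal F})\\
&\ge\KL(P_{Y\Pi}\|Q^i_{Y\Pi})+I(X;Y\mid\Pi,\mathcal F).
\end{align*}
Let $E$ be the set of starred cells in row $i$. Then $I(X;Y\mid\mathcal F)=I(X_E;Y_E\mid\mathcal F)$ and $I(X;Y\mid\Pi,\mathcal F)\ge I(X_E;Y_E\mid\Pi,\mathcal F)$. By Fact~\ref{fact:info}(a),
\begin{equation}\label{eq:step1}
\KL(P_{Y\Pi}\|Q^i_{Y\Pi})\le I(X_E;\Pi\mid\mathcal F)-I(X_E;\Pi\mid Y_E,\mathcal F).
\end{equation}

\emph{Step 2: one cell at a time.}
Let the subscripts $<e$ and $>e$ refer to the cells of $E$ before and after $e$. Given $\mathcal F$, expand both terms of~\eqref{eq:step1} by the chain rule. For $e\in E$, Fact~\ref{fact:info}(b) gives, conditionally on $\mathcal F$,
\[I(X_e;\Pi\mid X_{<e})\le I(X_e;\Pi\mid X_{<e},Y_{>e}),\qquad I(X_e;\Pi\mid X_{<e},Y_E)\ge I(X_e;\Pi\mid X_{<e},Y_{>e},Y_e).\]
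For any cell $e$ in row $i$, let $\mathcal G_e$ consist of the types of all other cells, the starred values outside row $i$, and $X_{<e},Y_{>e}$. Using Fact~\ref{fact:info}(a) again, the right side of~\eqref{eq:step1} is at most
\[4\lambda\sum_{e\text{ in row }i}\big(I(X_e;Y_e\mid\mathcal G_e,W_e=*)-I(X_e;Y_e\mid\Pi,\mathcal G_e,W_e=*)\big).\]
The variable $\mathcal G_e$ is independent of $(W_e,X_e,Y_e)$. Given $\mathcal G_e$, the other cells are independent, and each has at least one of its two bits fixed. So the rest of $X$ is independent of the rest of $Y$. The induced channel from $(X_e,Y_e)$ to $\Pi$ is thus rectangular, and it does not depend on $W_e$. By Lemma~\ref{lem:one}, the summand for $e$ is at most
\begin{equation}\label{eq:step2}
8\rho^2\big(I(X_e;\Pi\mid\mathcal G_e,W_e=\mathsf A)+I(Y_e;\Pi\mid\mathcal G_e,W_e=\mathsf B)\big).
\end{equation}

\emph{Step 3: summing over all rows.}
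Let $\mathcal H$ consist of all types and all starred values. On $W_e=\mathsf A$, and likewise on $W_e=\mathsf B$, it determines $\mathcal G_e$ and is independent of $(X_e,Y_e)$. By Fact~\ref{fact:info}(b), replacing $\mathcal G_e$ by $\mathcal H$ can only increase~\eqref{eq:step2}. Each of the two types has probability $1/16$, so \eqref{eq:step2} is at most $128\rho^2I(X_e,Y_e;\Pi\mid\mathcal H)$.

The cells are independent given $\mathcal H$. Hence the sum of $I(X_e,Y_e;\Pi\mid\mathcal H)$ over all $nT$ cells is at most $H(\Pi)$. The total is at most $4\lambda\cdot128\rho^2H(\Pi)$, as claimed.
\end{proof}

\subsection{Two Hard Instances}
The first instance uses only the fact that $f$ is not additive.

\begin{lemma}\label{lem:two}
If $0<R\le d/160$, every protocol with regret $R$ has cost $C=\Omega(nd^2/R^2)$.
\end{lemma}
\begin{proof}
Let $x,y,J$ attain $d$. In cell $e=(i,t)$, the servers in $J$ receive $x_J$ or $y_J$ according to $X_e$. The other servers receive $x_{J^c}$ or $y_{J^c}$ according to $Y_e$. Take $\mu'$ uniform, $\lambda=1/16$ and $|\omega|=10R/d$. With the right sign of $\omega$, the expected loss under $\mu$ exceeds that under $\mu'$ by $|\omega|d=10R$.

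Apply Lemma~\ref{lem:test}. The transcript of a deterministic protocol is a rectangular channel of $(X,Y)$. So Lemma~\ref{lem:sum} gives $n/6\le512\cdot16\,\omega^2C$.
\end{proof}

The second instance uses the sensitivity of $f$. For a distribution $\alpha$ on $[0,1]$, write $\bar f(\alpha)=\E_{x\sim\alpha^s}f(x)$. By monotonicity, $S_\alpha\le S_\beta$ implies $\bar f(\alpha)\le\bar f(\beta)$. A \emph{response curve} is a function
\[F(\theta)=\bar f\big((1-\theta)\alpha_0+\theta\alpha_1\big),\quad\theta\in[0,1],\qquad\text{where }S_{\alpha_0}\le S_{\alpha_1}.\]
By coupling, $F$ is nondecreasing and $s$-Lipschitz.

\begin{lemma}\label{lem:curve}
Let $F$ be a response curve, and let $u<v$ satisfy $v-u\le h:=\min(u,1-v)$. Suppose that $F(v)-F(u)\ge\Gamma\ge\max(160R,8(v-u))$. Then every protocol with regret $R$ has
\[\widehat C=\Omega\Big(\frac n{R^2}\cdot\frac{h\,\Gamma^2}{(v-u)^2}\Big).\]
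\end{lemma}
\begin{proof}
Let $M=\lfloor\Gamma/(40R)\rfloor\ge4$ and $w=(v-u)/M$. There is an interval $[\theta_1,\theta_1+w]\subseteq[u,v]$ on which $F$ rises by at least $\Gamma/M$. There is also an interval $[\theta_0,\theta_0+w]\subseteq[\frac14,\frac34]$ on which it rises by at most $1/\lfloor1/(2w)\rfloor\le4w$.

Independently for each cell $e$, draw a uniform bit $Y_e$ that no server sees. Given $Y_e$, draw independent bits $X^1_e,\dots,X^s_e$ with the following means.
\[\begin{array}{l|cc}&Y_e=1&Y_e=0\\\hline \text{ordinary row }(\mu)&\theta_1+w&\theta_0\\ \text{row $i$ under $Q^i$ }(\mu')&\theta_1&\theta_0+w\end{array}\]
Under $P$ all rows are ordinary. Server $j$ receives a sample from $\alpha_{X^j_e}$, drawn with auxiliary coins. Under $Q^i$, expert $i$ is better than the others by at least
\[\tfrac12(\Gamma/M-4w)\ge\Gamma/(4M)\ge10R.\]
So Lemma~\ref{lem:test} applies, and we fix the coins as it prescribes. Each pair $(X^j,Y)$ meets the hypotheses of Lemma~\ref{lem:sum} with $\omega=w/2$ and $\lambda=h/8$.

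Let $A_j(\pi_j)$ be the set of matrices $X^j$ on which server $j$ gives the replies recorded in $\pi_j$. For an attainable $\pi$, we have $\Pi=\pi$ exactly when $X^j\in A_j(\pi_j)$ for all $j$. The matrices $X^j$ are independent given $Y$, so
\begin{equation}\label{eq:split}
\KL(P_\Pi\|Q^i_\Pi)\le\KL(P_{Y\Pi}\|Q^i_{Y\Pi})=\sum_j\E_P\log\frac{P(A_j(\Pi_j)\mid Y)}{Q^i(A_j(\Pi_j)\mid Y)}.
\end{equation}
Similarly, $\Pi_j=\pi_j$ exactly when $X^j\in A_j(\pi_j)$ and the other matrices lie in some set $B_j(\pi_j)$. Consider the channel that takes $(X^j,Y)$, draws the other matrices from $P(\cdot\mid Y)$, and outputs $\Pi_j$. Its transition probability is $\mathbf 1[x\in A_j(\pi_j)]\,P(B_j(\pi_j)\mid y)$, so it is rectangular. The second factor cancels in the likelihood ratio. Hence the divergence in Lemma~\ref{lem:sum} for this channel is exactly the $j$th term of~\eqref{eq:split}. Summing over $i$ and $j$,
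\[\frac n6\le512\cdot\frac{2w^2}h\sum_jH_P(\Pi_j)=O(w^2\widehat C/h).\]
Finally, $w\le80R(v-u)/\Gamma$.
\end{proof}

\subsection{$\ell_p$ Losses}
\begin{proof}[Proof of Theorem~\ref{thm:low}]
Taking $x=\mathbf 0$, $y=\mathbf 1$ and $|J|=\lfloor s/2\rfloor$ shows that $d\ge(1/3)^{1/p}+(2/3)^{1/p}-1>0$. So Lemma~\ref{lem:two} gives $C=\Omega_p(n/R^2)$.

Let $2<p<\infty$, and let $\alpha_0,\alpha_1$ be the point masses at $0$ and $1$. Then $F(\theta)=\E(\Bin(s,\theta)/s)^{1/p}$. With $B\sim\Bin(s-1,\theta)$, concavity and Jensen's inequality give
\[F'(\theta)=s\,\E\Big[\Big(\frac{B+1}s\Big)^{1/p}-\Big(\frac Bs\Big)^{1/p}\Big]\ge\frac1p\,\E\Big(\frac{B+1}s\Big)^{1/p-1}\ge\frac1p\Big(\theta+\frac1s\Big)^{1/p-1}.\]
Put $k=\min(s,(480pR)^{-p})=\Theta_p(m)$ and $\Gamma=k^{-1/p}/(3p)\ge160R$. If $k$ is bounded by a constant depending on $p$, the first bound suffices. So assume $k\ge3$ and $\Gamma\ge8/k$. The bound on $F'$ gives $F(2/k)-F(1/k)\ge\Gamma$. Lemma~\ref{lem:curve} with $u=h=1/k$ and $v=2/k$ yields
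\[\widehat C=\Omega(nk\Gamma^2/R^2)=\Omega_p(nm^{1-2/p}/R^2).\]
For $p=\infty$ we have $F(\theta)=1-(1-\theta)^s$, so $F(2/s)-F(1/s)\ge\frac14-e^{-2}>\frac19$. The same argument applies with $k=s$ and $\Gamma=1/9$.
\end{proof}

\subsection{Every Aggregator}
It remains to find a steep response curve whenever $K$ is large. Let $\sh_\eps(x)=g^{-1}(g(x)+\eps)$, where the argument of $g^{-1}$ is clipped to $[-1,1]$. For $0\le u<v\le1$, define the \emph{tilt}
\[\psi_{u,v}(x)=x+(v-u)\min\Big(\frac xu,\frac{1-x}{1-u}\Big),\]
reading $x/0$ as $\infty$ for all $x$. A tilt is a continuous nondecreasing map of $[0,1]$ to itself, and $\psi_{u,v}(x)\ge x$.

Tilting a survival function $S$ moves it along a response curve. Indeed, take $S_{\alpha_1}=\min(1,S/u)$ and $S_{\alpha_0}=\max(0,S-u)/(1-u)$. Then $S_{\alpha_0}\le S_{\alpha_1}$. The mixture has survival function $S$ at $\theta=u$, and $\psi_{u,v}\circ S$ at $\theta=v$. The next lemma shows that a few tilts dominate a shift.

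\begin{lemma}\label{lem:cover}
Let $0<\eps\le1/17$ and $w_0=144\eps^2$. Consider the \emph{end pairs} $(0,w_0)$ and $(1-w_0,1)$. For each $w\in\{w_0,2w_0,4w_0,\dots\}$ with $w\le1/2$, consider also the \emph{inner pairs} $(u,u+6\eps\sqrt w)$ with $u\in\{w,1-w\}$. For every $x\in[0,1]$, one of these pairs satisfies $\psi_{u,v}(x)\ge\sh_\eps(x)$.
\end{lemma}
\begin{proof}
Let $x_*=\min(x,1-x)$. The shift changes each of $\sqrt x$ and $\sqrt{1-x}$ by at most $\eps$. So $\sh_\eps(x)-x\le2\eps\sqrt{x_*}+\eps^2$.

If $x<w_0$, this is at most $25\eps^2$, while the first end pair adds at least $w_0/2$. If $x>1-w_0$, the second end pair maps $x$ to $1$. Otherwise choose $w$ with $w\le x_*\le2w$, so that $\sh_\eps(x)-x\le3\eps\sqrt w$. Take $u=w$ if $x\le1/2$, and $u=1-w$ if not. The minimum in the definition of $\psi_{u,v}$ is then at least $1/2$, so the tilt adds at least $3\eps\sqrt w$.
\end{proof}

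\begin{proof}[Proof of Theorem~\ref{thm:full}(b)]
First suppose $K\ge C_0\Lambda^3$. Choose $x,y$ with $\Gamma:=f(y)-f(x)\ge R$ and $\Gamma^2\ge\frac K2(\dist(x,y)^2+1/s)$.

\emph{From vectors to distributions.}
Let $\eps_0=\sqrt{2\log(8s/R)/s}$. Let $\alpha^-$ and $\alpha^+$ have survival functions $\sh_{-\eps_0}\circ S_x$ and $\sh_{\eps_0}\circ S_y$. Draw $x'\sim(\alpha^-)^s$. By Lemma~\ref{lem:band}, $\dist(x',\alpha^-)\le\eps_0$ except with probability $R/4$. In that case $S_{x'}\le S_x$ wherever $S_{\alpha^-}>0$, and almost surely $S_{x'}=0$ elsewhere. So $f(x')\le f(x)$, by symmetry and monotonicity. Hence $\bar f(\alpha^-)\le f(x)+R/4$, and likewise $\bar f(\alpha^+)\ge f(y)-R/4$. With $\eps=\dist(x,y)+2\eps_0$, we obtain
\[\bar f(\alpha^+)-\bar f(\alpha^-)\ge\Gamma/2,\qquad S_{\alpha^+}\le\sh_\eps\circ S_{\alpha^-},\qquad\Gamma^2/\eps^2=\Omega(K/\Lambda).\]
In particular $\eps=O(\Gamma/(\sqrt{C_0}\Lambda))$, so $\eps\le1/17$ for large $C_0$.

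\emph{Finding a steep curve.}
Apply the tilts of Lemma~\ref{lem:cover} to $S_{\alpha^-}$, one after another. There are $O(\log s)$ of them, since $\eps\ge1/\sqrt s$. Each is nondecreasing and at least the identity, so their composition dominates each of them. The final survival function therefore dominates $S_{\alpha^+}$. Each step raises $\bar f$ by $F(v)-F(u)$ for its own response curve $F$, and these rises total at least $\Gamma/2$.

Cut $[0,w_0]$ at $w_0/2,w_0/4,\dots$ until the piece containing $0$ has length at most $R/(8s)$. Cut $[1-w_0,1]$ symmetrically. Response curves are $s$-Lipschitz, so the two extreme pieces contribute at most $R/4$ in total. Every other piece $[u,v]$, and every inner pair, satisfies
\[v-u\le h=\min(u,1-v)\qquad\text{and}\qquad(v-u)^2/h\le72\eps^2.\]
For inner pairs this follows from $6\eps\sqrt w\le w/2\le h$. There are at most $C_1\Lambda$ such intervals, for an absolute constant $C_1\ge1$. On one of them, the corresponding curve rises by at least $\Gamma'=\Gamma/(4C_1\Lambda)$.

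For large $C_0$ we have $\Gamma'\ge72\eps\ge8(v-u)$. Put $c_0=1/(640C_1)$ and $R'=c_0R/\Lambda$, so that $\Gamma'\ge160R'$. By Lemma~\ref{lem:curve}, regret $R'$ requires
\[\widehat C=\Omega\Big(\frac{n\Gamma'^2}{\eps^2R'^2}\Big)=\Omega\Big(\frac{n\Gamma^2}{\eps^2R^2}\Big)=\Omega\Big(\frac{nK}{\Lambda R^2}\Big).\]
Since $d\le2$, this also gives the bound with the factor $d^2$.

Finally, suppose $K<C_0\Lambda^3$ and $R\le d$. Then $R'\le d/160$, and Lemma~\ref{lem:two} gives $C=\Omega(nd^2\Lambda^2/R^2)=\Omega(d^2nK/(\Lambda R^2))$.
\end{proof}

\section*{Conclusion}
For $\ell_p$ losses with $p>1$ and $p\ne2$, scheduled protocols need $\Theta_p(n\kappa/R^2)$ bits to reach regret $R$. For any aggregator bounded away from the average, the answer is $nK/R^2$ up to logarithmic factors. We leave open the exact order at $p=2$, the exact benefit of unscheduled contacts for $p>2$, and the logarithms in Theorem~\ref{thm:full}. Our upper bounds assume that the losses are fixed in advance, and we have not treated aggregators that are not symmetric.

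\end{document}
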